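# Heterogeneous Coded Distributed Computing: The Exact Joint Optimum for Small Nodes and Integer Total Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A MapReduce job runs on $K$ nodes, and node $k$ can map a fraction $m_k$ of the input files. The designer chooses both the file allocation and the function assignment. We determine the minimum communication load of this joint design exactly when $r=\sum_k m_k\ge2$ is an integer and $\max_k m_k\le r^{-C}$, where $C$ is an absolute constant. The number of distinct node sizes and their ratios are arbitrary. The converse covers all file allocations and all one-round shuffle codes, linear or not. In the optimal design, the smallest nodes hold one copy of the input and do all the transmitting, and a convex program gives the function assignment. The converse rests on a stability property: a code that nearly achieves coding gain $r$ has nearly the traffic statistics of an XOR shuffle without zero-padding. The optimal load can be irrational for rational node sizes, in which case no finite scheme attains it. A seven-node example shows that the restriction on node sizes cannot be dropped altogether.

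## I. Introduction

In MapReduce [1], nodes compute intermediate values (IVs) from their files, exchange them, and combine them into outputs. Coded distributed computing shortens the exchange by repeating Map computations. For $K$ identical nodes with equal shares of the output functions, Li et al. [2] proved that the optimal communication load at integer computation load $r$ is $\frac1r(1-\frac rK)$.

For unequal nodes, the known exact results fix the function assignment in advance. Kiamari et al. [3] solve the three-node system with an even assignment. Ibrahim et al. [4] study the parallel device-to-device caching problem with uncoded placement. They solve it when $r\le2$, when $r\ge K-1$, and when the smallest cache is large enough. Wang and Wu [5] fix the file allocation as well, and give sufficient conditions for their shuffles to be optimal.

Woolsey et al. [6] showed that the load can fall if larger nodes receive more functions. Xu and Tao [7] then posed the joint problem: given arbitrary node sizes $\mathbf m$, minimize the load over both the file allocation and the function assignment. Their computation-aware and shuffle-aware assignments together come within a factor 115 of the homogeneous load. Later work gives better achievable loads by optimization [8], designs the assignment for a given allocation [9], and treats changing sets of nodes [10]. To our knowledge, the joint minimum itself has not been determined.

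This paper solves the joint problem when $r\ge2$ is an integer and no node maps more than a fraction $r^{-C}$ of the files. The answer is
$$L^*(\mathbf m)=\frac1r\sum_k w_k^*(1-m_k),$$
where $\mathbf w^*$ is the solution of an explicit convex program. We do not compute the constant $C$, and we do not treat non-integer $r$.

The scheme combines known ideas. Compulsory batches and the removal of zero-padding through the assignment come from [7], and nodes that transmit but do not reduce come from [11]. The product-form allocation is the conditional Poisson design of survey sampling [12]. Parrinello et al. [13] used it for shared caches, with a load given by a ratio of elementary symmetric polynomials.

Our main contribution is the converse. The standard bound [2], [11] does not suffice, since it is smallest at assignments for which it cannot be attained. We prove a stability version of that bound, using submodularity arguments of the Shearer type (see [14]). We then compare an arbitrary scheme with ours by majorization, with error terms that vanish at the optimum.

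**Notations:** $[K]=\{1,\dots,K\}$, $[a:b]=\{a,\dots,b\}$ and $x^+=\max(x,0)$. We write $w(S)=\sum_{k\in S}w_k$. The list of entries of $\mathbf w$ indexed by $S$ is $\mathbf w_S$, and $\mathbf w_{-j}$ is $\mathbf w$ without entry $j$. The elementary symmetric polynomial of degree $s$ is $e_s$.

## II. System Model

We use the model of [7]. There are $N$ files and $Q$ output functions, and each file yields one $T$-bit IV per function. The computation loads satisfy $0<m_1\le\dots\le m_K<1$. Throughout, $r=\sum_km_k\ge2$ is an integer and $t=r-1$.

**Map phase:** Node $k$ stores at most $m_kN$ files and computes all their IVs. Let $\mu(S)$ be the fraction of files stored at exactly the nodes in $S$. Each function is assigned to one node. Node $k$ receives a fraction $w_k$ of the functions, which we also call its *weight*.

**Shuffle phase:** Node $k$ broadcasts an $\ell_k$-bit message $X_k$, which is an arbitrary function of its local IVs. The communication load is $L=\sum_k\ell_k/(QNT)$.

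**Reduce phase:** From the messages and its local IVs, each node must recover all IVs of its functions, whatever values the IVs take.

The joint optimum $L^*(\mathbf m)$ is the infimum of $L$ over $N,Q,T$, file allocations, function assignments and codes.

## III. Achievable Communication Load

### A. An Example

Let $\mathbf m=[\frac14,\frac14,\frac14,\frac38,\frac38,\frac12]$, so that $r=2$, and take $\mathbf w=\frac1{42}[0,0,0,7,15,20]$.

*1) Map phase design:* Nodes 1–4 store disjoint batches of $N/4$ files. Each of the first three batches is split among nodes 4, 5, 6 in the ratio $7:15:20$. The fourth is split between nodes 5 and 6 in the ratio $15:20$. This fills every node.

*2) Shuffle phase design:* Consider the batch of node 1 and two nodes $i,k\in\{4,5,6\}$. Node $i$ needs a load $\frac14w_kw_i$ from the part stored at $k$. Node $k$ needs the same load from the part stored at $i$. Hence node 1 can XOR the two without padding. The other batches work in the same way, and $L=\frac{95}{336}\approx0.283$. Six equal nodes with an even assignment need $\frac13$.

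### B. General Scheme

*1) Map phase design:* Spread one copy of the input over the nodes, filling the smallest first. Node $k$ thus receives a compulsory batch of relative size
$$l_k=\min\Big\{m_k,\Big(1-\sum_{i<k}m_i\Big)^+\Big\}.$$
Let $b$ be the first index with $l_b<m_b$. Then $b\ge2$, and $l_k=0$ for $k>b$.

Among the assignments with $w_k=0$ for $k<b$ and $w_k>0$ for $k\ge b$, let $\mathbf w^*$ minimize
$$\Phi(\mathbf w)=\sum_{j\le b}l_j\log e_t(\mathbf w_{-j})-\sum_{k\ge b}(m_k-l_k)\log w_k.\tag{1}$$
This function is convex in the variables $\log w_k$.

For each $j\le b$ and each $t$-set $S\subseteq[K]\setminus\{j\}$, copy to the nodes in $S$ a sub-batch of batch $j$ of size
$$l_j^S=l_j\,\frac{\prod_{k\in S}w_k^*}{e_t(\mathbf w^*_{-j})}.$$
These sub-batches partition batch $j$. The next lemma is proved in Appendix A.

**Lemma 1.** *The minimizer $\mathbf w^*$ exists, is unique, and satisfies $w_1^*\le\dots\le w_K^*$. The allocation above stores a fraction exactly $m_k$ at node $k$.*

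*2) Shuffle phase design:* Fix $j\le b$ and an $r$-set $R$ not containing $j$. Each $k\in R$ needs the IVs of its functions on sub-batch $(j,R\setminus k)$. Node $j$ and the other members of $R$ know them. Their normalized length is
$$w_k^*\,l_j^{R\setminus k}=l_j\,\frac{\prod_{i\in R}w_i^*}{e_t(\mathbf w^*_{-j})},\tag{2}$$
which does not depend on $k$. Node $j$ broadcasts the XOR of these $r$ strings. All demands are met, and each transmitted bit serves $r$ nodes.

To obtain integer sizes, shrink all sub-batches by a factor $1-\tau$ and round down. For large $N$, the remaining files fit once into the freed storage, and unicasting their IVs costs at most $\tau+o(1)$. Round $Q\mathbf w^*$ and pad the messages. Then let $N,Q\to\infty$ and $\tau\to0$.

### C. Achievable Communication Load

Summing (2) gives the following result.

**Theorem 1.** *For every $\mathbf m$ with integer total load $r\ge2$,*
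$$L^*(\mathbf m)\le L_A(\mathbf m)\triangleq\sum_{j\le b}l_j\frac{e_r(\mathbf w^*_{-j})}{e_{r-1}(\mathbf w^*_{-j})}=\frac1r\sum_kw_k^*(1-m_k).$$

## IV. The Optimal Joint Design

### A. Exact optimality

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $r\ge2$ is an integer and $m_K\le r^{-C}$, then*
$$L^*(\mathbf m)=L_A(\mathbf m).$$
*Moreover, along any sequence of schemes whose loads tend to $L^*(\mathbf m)$, we have $w_k\to w_k^*$ for every $k$ with $m_k\ne m_b$.*

Appendix B develops the lower bounds, and Appendix C proves the theorem. In its range, every node smaller than node $b$ must receive a vanishing share of the functions. In particular, the computation-aware assignment $w_k\propto m_k$ of [7] is strictly suboptimal there whenever $m_1<m_b$.

**Remark 1 ($r=2$).** Here $w_b^*=(m_b-l_b)/(1-l_b)$. The nodes $k>b$ share the remaining functions in proportion to $m_k$.

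**Remark 2 (Large nodes).** Some bound on $m_K$ is necessary. Let $0<a<\frac1{14}$ and
$$\mathbf m=\Big[\tfrac13,\tfrac13,\tfrac13,\tfrac{1+a}3,\tfrac{1+a}3,\tfrac{1+a}3,1-a\Big].$$
Then $r=3$, $\mathbf w^*\propto[0,0,0,1,1,1,\frac1a-1]$ and $1/L_A=\frac1a+\frac8{3-2a}$.

Now split each of the three compulsory batches differently. Copy a fraction $a$ to $\{4,5,6\}$, a fraction $a$ to $\{7\}$, and a fraction $\frac{1-2a}3$ to each $\{k,7\}$ with $k\in\{4,5,6\}$. Set $w_4=w_5=w_6=u$ and $w_7=u(1+a)/a$, with total 1.

Pairwise XORs and unicasts serve nodes 4–6 with load $u(1+a)$, and node 7 knows all these bits. Node 7 needs equally many bits, all known to nodes 4–6. Each sender adds its two streams. This gives $1/L=\frac1a+\frac3{1+a}>1/L_A$.

### B. Comparison with other works

Let $\bar m=r/K$, and let $L^*_{\rm Hom}=(1-\bar m)/r$ be the homogeneous load of [2].

**Corollary 1.** *For every $\mathbf m$ with integer $r\ge2$, we have $L_A(\mathbf m)\le L^*_{\rm Hom}$, with equality only if all $m_k$ are equal.*

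*Proof.* Both $\mathbf m$ and $\mathbf w^*$ are nondecreasing, and $w_1^*=0$. Therefore
$$\sum_km_kw_k^*-\bar m=\frac1K\sum_{j<k}(m_k-m_j)(w_k^*-w_j^*)\ge\frac{(m_K-m_1)w_K^*}K.\qquad\blacksquare$$

Table I uses the two 12-node systems of [7]. Each has six nodes of size $\frac16$. The other six have size $\frac13$ in $\mathbf m_1$ and $\frac12$ in $\mathbf m_2$. The table compares achievable loads; we do not claim that Theorem 2 covers nodes this large.

**Table I: Communication load for $K=12$ (first three rows from [7])**

| Scheme | $\mathbf m_1$ | $\mathbf m_2$ |
|---|---|---|
| Woolsey et al. [6] | 0.357 | 0.185 |
| Computation-aware [7] | 0.371 | 0.255 |
| Shuffle-aware [7] | 0.315 | 0.175 |
| Equivalent homogeneous system [2] | 0.250 | 0.167 |
| Theorem 1 | 0.222 | 0.125 |

### C. Discussion on the required numbers of input files and output functions

Every finite scheme has a rational load. The joint optimum need not be rational.

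**Corollary 2.** *There are rational vectors $\mathbf m$ with $r=3$ for which $L^*(\mathbf m)$ is irrational. For them, no finite $N,Q,T$ attain the optimum.*

*Proof.* Take $2n$ nodes of size $\frac1{2n}$, $n$ of size $\frac2{3n}$ and $n$ of size $\frac4{3n}$. Choose $n$ large enough for Theorem 2 to apply. Let $x$ be the ratio of the weights in the third and second classes. The storage condition of Lemma 1 becomes
$$(n-1)x^2-nx-2(n-1)=0.$$
The discriminant $9n^2-16n+8$ lies strictly between $(3n-3)^2$ and $(3n-2)^2$. Hence $x$ is irrational, and so is $L^*(\mathbf m)=\frac13-\frac{2(1+2x)}{9n(1+x)}$. $\blacksquare$

## Appendix A: Proof of Lemma 1

Since $\sum_{k>b}m_k=t-(m_b-l_b)>t-1$, we have $K-b\ge t$, so (1) is well defined. It is invariant under scaling of $\mathbf w$.

Put $u_k=\log w_k$ for $k\ge b$, scale so that $\min_ku_k=0$, and let $A_\theta=\{k:u_k>\theta\}$. Keeping only the largest term of each $e_t$ gives
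$$\Phi\ge\int_0^\infty\Big[\sum_jl_j\min\{t,|A_\theta\setminus j|\}-\sum_{k\in A_\theta}(m_k-l_k)\Big]d\theta.$$
Let $A$ be a nonempty proper subset of $[b:K]$. The bracket equals $|A|-m(A)$ if $|A|\le t$, and $t-\sum_{k\in A}(m_k-l_k)$ otherwise. Both are positive. Thus $\Phi\to\infty$ as $\max_ku_k\to\infty$, and a minimizer exists.

The Hessian of $\log e_t(\mathbf w_{-1})$ in $\mathbf u$ is the covariance matrix of a random $t$-subset of $[b:K]$ with full support. Its kernel consists of the constant vectors, which gives uniqueness. The equation $\partial\Phi/\partial u_k=0$ says that node $k$ receives copies of total size $m_k-l_k$.

Finally, let $b\le i<k$ and suppose $w_i^*>w_k^*$. For a batch $j\ne i$, the fraction stored at $i$ minus the fraction stored at $k$ is
$$(w_i^*-w_k^*)\,e_{t-1}(\mathbf w^*_{[K]\setminus\{i,j,k\}})/e_t(\mathbf w^*_{-j}).$$
This is nonnegative, and positive for $j=1$. If $i=b$, node $i$ also stores all of its own batch. Hence $m_i>m_k$, a contradiction. $\blacksquare$

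## Appendix B: Lower Bounds

The two lemmas below hold for every scheme, with no bound on $m_K$.

**Lemma 2** ([11, Lemma 1])**.** *Suppose $a_{s,d}$ IVs are available at $s$ nodes and are required by, but unavailable at, $d$ nodes. Then $L\ge\frac1{QN}\sum_{s,d\ge1}a_{s,d}\frac d{s+d-1}$. In our model this reads*
$$L\ge\sum_{S\ne\emptyset}\mu(S)\frac{1-w(S)}{|S|}.\tag{3}$$

Let $\mathcal G$ be the family of $(r+1)$-subsets of $[K]$, called *groups*. For $k\in G\in\mathcal G$, define
$$d_k(G)=w_k\,\mu(G\setminus k),\qquad\nu(G)=\frac1r\sum_{k\in G}d_k(G),\qquad\nu_k(G)=\nu(G)-d_k(G).$$
Set $d_k(G)=\nu_k(G)=0$ for $k\notin G$, and extend these quantities additively to families of groups. For $k\in G$,
$$\sum_j\nu_j(G)=\nu(G),\qquad d_k(G)=\sum_{j\ne k}\nu_j(G),\qquad r\nu_k(G)=\sum_{j\ne k}d_j(G)-t\,d_k(G).\tag{4}$$

Thus $\nu_k(G)$ is what node $k$ would have to send in an XOR exchange within $G$ without padding; compare the deficit condition of [5]. It may be negative. The next lemma shows that, for an efficient code, these numbers are close on average to nonnegative ones.

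For an array $F(k,G)$, write $\nu[F]=\sum_G\sum_{k\in G}\nu_k(G)F(k,G)$, and define $\eta[F]$ in the same way.

**Lemma 3 (Stability).** *Let $\sigma=L-\nu(\mathcal G)$. Then $\sigma\ge0$, and there are numbers $\eta_k(G)\ge0$ for $k\in G$, of total at most $L$, with the following property. Partition $[K]$ into any $c$ classes. Let $F(k,G)\in[-1,1]$ depend only on the class of $k$ and on the number of members of $G$ in each class. Then*
$$|\eta[F]-\nu[F]|\le4c\,(r+2)^{c+1}\sigma.$$

*Proof.* Let $V_{G,k}$ consist of the IVs of node $k$'s functions on the files stored exactly at $G\setminus k$. Make all these IVs independent and uniform, and set all other IVs to zero. Normalize entropies by $QNT$.

For $\mathcal P\subseteq\mathcal G$, let $\bar V_{\mathcal P}$ collect the $V_{G,k}$ with $G\notin\mathcal P$. With $X=(X_1,\dots,X_K)$, put
$$h(\mathcal P)=H(X\mid\bar V_{\mathcal P}),\qquad h_k(\mathcal P)=H(X_k\mid\bar V_{\mathcal P}).$$
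These functions vanish on $\emptyset$, are monotone, and are submodular by independence. Also $h\le\sum_kh_k$ and $\sum_kh_k(\mathcal G)\le L$.

*1) A bound for each node.* Let $\mathcal P_k=\{G\in\mathcal P:k\in G\}$. Split the IVs of these groups into the part $Y$ known to node $k$ and the part $Y'$ that it needs. Given $\bar V_{\mathcal P}$, the message $X_k$ is a function of $Y$, and $Y'$ is a function of $(X,Y)$. So
$$h(\mathcal P)-h(\mathcal P\setminus\mathcal P_k)=I(X;Y\mid\bar V_{\mathcal P})+I(X;Y'\mid Y,\bar V_{\mathcal P})\ge h_k(\mathcal P)+d_k(\mathcal P).$$

List $\mathcal P$ in any order, and let $\alpha(G)$ be the successive increments of $h$. Submodularity gives $\alpha(\mathcal P')\le h(\mathcal P')$ for $\mathcal P'\subseteq\mathcal P$, with equality for initial segments. Hence
$$\alpha(\mathcal P_k)\ge h_k(\mathcal P)+d_k(\mathcal P).\tag{5}$$
Summing over $k$ gives $(r+1)h(\mathcal P)\ge h(\mathcal P)+r\nu(\mathcal P)$. Thus $D=h-\nu$ is nonnegative and submodular. In particular, $0\le D(\mathcal G)\le\sigma$ and
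$$D(\mathcal P\cap\mathcal P')\le D(\mathcal P)+D(\mathcal P').\tag{6}$$

*2) Threshold families.* For $U\subseteq[K]$, let $\mathcal P(U,i)=\{G:|G\cap U|\ge i\}$. List $\mathcal G$ by decreasing $|G\cap U|$. By (5),
$$\sum_{i=1}^{r+1}h(\mathcal P(U,i))=\sum_{k\in U}\alpha(\mathcal G_k)\le(r+1)L-\sum_{k\notin U}\big(h_k(\mathcal G)+d_k(\mathcal G)\big).$$
Add the same inequality for the complement of $U$. The right sides total at most $2(r+1)L-(r+1)\nu(\mathcal G)$. The $\nu$-values of the families on the left total $(r+1)\nu(\mathcal G)$. Since $D\ge0$, it follows that
$$D(\mathcal P(U,i))\le2(r+1)\sigma\qquad\text{for all }U\text{ and }i.\tag{7}$$

*3) The numbers $\eta$.* Fix one order of $\mathcal G$, and let $\eta_k(G)\ge0$ be the increments of $h_k$. Then $\eta_k(\mathcal P)\le h_k(\mathcal P)$ for all $\mathcal P$. In particular, $\eta_k(G)=0$ for $k\notin G$.

Let $U_1,\dots,U_c$ be the classes. Fix a type $(n_1,\dots,n_c)$ with sum $r+1$. The groups of this type form the family $\mathcal P=\bigcap_a\mathcal P(U_a,n_a)$. By (6) and (7), $D(\mathcal P)\le2c(r+1)\sigma$. Summing (5) over $k\in U_a$ gives
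$$\sum_{k\in U_a}\eta_k(\mathcal P)\le n_ah(\mathcal P)-\sum_{k\in U_a}d_k(\mathcal P)=\sum_{k\in U_a}\nu_k(\mathcal P)+n_aD(\mathcal P).$$

Consider the differences $\sum_{k\in U_a}(\eta_k-\nu_k)(\mathcal P)$ over all classes and types. There are at most $(r+2)^{c-1}$ types, so their positive parts total at most $2c(r+2)^{c+1}\sigma$. Their sum is $\sum_kh_k(\mathcal G)-\nu(\mathcal G)\ge0$. Their absolute values therefore total at most twice that bound. $\blacksquare$

## Appendix C: Proof of Theorem 2

Take schemes whose loads tend to $L=L^*(\mathbf m)\le L_A$. Pass to any subsequence along which $\mathbf w$, $\mu$ and $\eta$ converge. Inequality (3) and Lemma 3 hold for the limits. It suffices to show that $L=L_A$ and that $w_k=w_k^*$ whenever $m_k\ne m_b$.

Stars refer to the scheme of Section III, and $\Delta$ denotes a quantity minus its starred version. By (4), $\nu_j^*(G)$ is the message length (2) with $R=G\setminus j$. It is nonnegative, and it vanishes unless $j\le b$ and $j$ has the smallest weight in $G$.

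We write $O(x)$ for a quantity of absolute value at most $r^{C_0}x$, where $C_0$ is an absolute constant. Only finitely many such constants occur, and none depends on $C$. We take $C$ large compared with all of them.

Put $\varepsilon=m_K$ and
$$\lambda_k=w^*_{\max(k,b+1)},\qquad E=\sum_k(w_k-\lambda_k)^+.$$
Part A reduces the theorem to showing $E=0$. Part B shows that $\mathbf w^*$ majorizes $\mathbf w$ up to an error $E$. Parts C and D show that flatter weights make each function require more storage. Part E concludes that no weight exceeds its cap $\lambda_k$.

### A. Reduction to the excess $E$

Define
$$\beta=\sum_{|S|\ne r}\mu(S),\qquad\tilde m_k=\sum_{|S|=r,\,S\ni k}\mu(S),\qquad g=\sum_km_k\Delta w_k.$$
Then $\tilde m_k\le m_k$ and $\sum_k(m_k-\tilde m_k)=r\beta$. Since $r\nu(\mathcal G)=1-\beta-\sum_k\tilde m_kw_k$ and $L\le L_A$,
$$r\sigma\le g+\beta.\tag{8}$$

We have $\frac1s=\frac1r-\frac{s-r}{r^2}+\frac{(s-r)^2}{r^2s}$, and the mean of $|S|$ is at most $r$. Hence
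$$\sum_S\frac{\mu(S)}{|S|}\ge\frac1r+\frac\beta{r^2(r+1)}.\tag{9}$$
Also $\sum_S\mu(S)w(S)\le\varepsilon$, $g\le\varepsilon$ and $L\le1/r$. So (3), (8) and (9) give $\beta,\sigma=O(\varepsilon)$.

Apply Lemma 3 with the class $\{k\}$ and its complement. By (4),
$$-O(\sigma)\le r\nu_k(\mathcal G)\le\tilde m_k-tw_k(1-\beta-\tilde m_k).$$
Thus $w_k=O(\varepsilon)$, and likewise $w_k^*=O(\varepsilon)$. Set
$$\omega=\max_k\max\{m_k,w_k,w_k^*\}=O(\varepsilon),\qquad\rho=\sqrt\omega.$$

Now use $w(S)/|S|\le\omega$ in (3) for the sets with $|S|\ne r$. This gives
$$L\ge L_A-\frac gr+\beta\Big(\frac1{r^2(r+1)}-\omega\Big).\tag{10}$$
Hence $g\ge0$, and $\beta,\sigma=O(g)$.

Write $g=\sum_k(m_k-m_b)\Delta w_k$. The terms with $k\le b$ are nonpositive, and the positive terms total at most $\omega E$. Since $g\ge0$, we obtain
$$\sum_k|m_k-m_b|\,|\Delta w_k|\le2\omega E,\qquad g,\beta,\sigma=O(\omega E).\tag{11}$$
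By (10) and (11), the theorem follows once $E=0$.

We also need Lemma 3 for polynomial test functions. Call an array $s(j,G)\in[0,\omega]$ a *selector* if, for each $\theta$, whether $s(j,G)>\theta$ is determined by whether $w_j>\theta$ and by how many weights in $G$ exceed $\theta$. Examples are:

- the weight $w_j$;
- the order statistics of $\mathbf w_{G\setminus j}$;
- the order statistics of $\mathbf w_{G\setminus k}$, where $k$ is the $i$-th lightest member of $G\setminus j$.

Let $F(j,G)$ be $a_j$ times a product of $d$ selectors, where $\mathbf a\in[0,1]^K$. Write each factor as an integral of threshold indicators. Then $F/\omega^d$ is an average of arrays covered by Lemma 3 with $c\le2(d+1)$. Since $2(r+2)^2\rho\le1$,
$$\eta[F]-\nu[F]=O(\rho^d\sigma),\qquad\text{uniformly in }d.\tag{12}$$

### B. Majorization of the weights

For $x\ge0$, let $\kappa(x)=\sum_k(w_k-x)^+-\sum_k(w_k^*-x)^+$.

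The sum of any $n$ entries of $\mathbf w$ exceeds the sum of the $n$ largest entries of $\mathbf w^*$ by at most $E$. For $n\le K-b$, this follows from the definition of $E$. For larger $n$, the latter sum is 1. Applying this to the entries above $x$ gives $\kappa(x)\le E$.

Let $p_s=\sum_kw_k^s$. Then $\Delta p_1=0$, and for $s\ge1$,
$$\Delta p_{s+1}=s(s+1)\int_0^\omega x^{s-1}\kappa(x)\,dx.$$
Define
$$\gamma=p_2^*-p_2+4\omega E.$$
Since $\kappa\le E\le1$, we have $2\omega E\le\gamma\le5\omega$ and $\int_0^\omega|\kappa|\le\gamma/2$. Using $\binom{s+1}2\le3^{s-1}$ and $3\rho\le1$, we get
$$|\Delta p_{s+1}|\le\rho^{s-1}\gamma\qquad(s\ge1).\tag{13}$$
All quantities in (11) are $O(\gamma)$.

Put $v=w_b^*$. We claim that
$$\sum_kw_k(v-w_k)^++\sum_k(\lambda_k-w_k)^+(w_k-v)^+\le\gamma.\tag{14}$$
Consider the identity
$$x(v-x)^++(\lambda_k-x)(x-v)^+=x(v-x)+\lambda_k(x-v)^+.$$
Both sides vanish at $x=w_k^*$. Summing at $x=w_k$ and subtracting the sum at $x=w_k^*$ therefore gives
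$$p_2^*-p_2+\lambda_1\kappa(v)+\sum_{k>b}(\lambda_k-\lambda_1)\big[(w_k-v)^+-(w_k^*-v)^+\big]\le p_2^*-p_2+\omega E.$$
Replacing $\lambda_k-w_k$ by its positive part adds at most $\omega E$. This proves (14).

### C. Moments of the file allocation

In the starred scheme, senders have weight at most $v$ and receivers have weight at least $v$. We measure the failure of this property by
$$Z=\sum_G\sum_{j\in G}\eta_j(G)\Big[(w_j-v)^++\sum_{k\in G\setminus j}(v-w_k)^+\Big].\tag{15}$$
The bracket is at least $w_j-\min_{k\in G}w_k$.

From now on, sums over $S$ run over $r$-sets. Let $y_0$ be the smallest weight in $S$, and let $y_1,\dots,y_t$ be the others in uniformly random order. For an exponent vector $\mathbf n=(n_0,\dots,n_t)$ of degree $|\mathbf n|=\sum_in_i$, define
$$f_{\mathbf n}(S)=\mathbb E\prod_{i=0}^ty_i^{n_i},\qquad M(\mathbf n)=\sum_S\mu(S)f_{\mathbf n}(S).$$
Note that $\Delta M(\mathbf 0)=-\beta$.

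**Lemma 4.** *We have $\delta\triangleq\sup_{|\mathbf n|\ge1}|\Delta M(\mathbf n)|/\rho^{|\mathbf n|-1}=O(\gamma+Z)$.*

*Proof.* The supremum is finite because $M(\mathbf n),M^*(\mathbf n)\le\omega^{|\mathbf n|}$. Let $\mathbf u_0,\dots,\mathbf u_t$ be the unit vectors, and put
$$F_{\mathbf n,s}(j,G)=\sum_{k\in G\setminus j}f_{\mathbf n}(G\setminus k)\,w_k^s.$$
By (4),
$$\nu[F_{\mathbf n,s}]=\sum_S\mu(S)f_{\mathbf n}(S)\sum_{k\notin S}w_k^{s+1}=p_{s+1}M(\mathbf n)-\sum_{a=0}^tM(\mathbf n+(s+1)\mathbf u_a).\tag{16}$$
Fix $\mathbf n$ of degree $d\ge1$.

*Case 1: $n_i=s\ge1$ for some $i\ge1$.* Let $\mathbf n'=\mathbf n-s\mathbf u_i$ and $F=F_{\mathbf n,0}-F_{\mathbf n',s}$.

If $j$ has the smallest weight in $G$, then $F_{\mathbf n,q}(j,G)$ is symmetric in the exponents $n_1,\dots,n_t,q$. In that case $F(j,G)=0$. As a function of $w_j$, the value $F(j,G)$ is Lipschitz with constant $2rd\omega^{d-1}\le2r\rho^{d-1}$. Lowering $w_j$ to the smallest weight in $G$ shows that $|\eta[F]|\le2r\rho^{d-1}Z$.

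Each of the two terms of $F$ is $r$ times an average of products of $d$ selectors. So (12) and (16) give
$$M(\mathbf n)=p_{s+1}M(\mathbf n')+\sum_{a=0}^t\big[M(\mathbf n+\mathbf u_a)-M(\mathbf n'+(s+1)\mathbf u_a)\big]+O\big(\rho^{d-1}(Z+\sigma)\big).$$
The starred identity holds without error, since $\nu^*[F]=0$. Subtract it.

The $2r$ moments of degree $d+1$ contribute at most $2r\rho^d\delta$. By (13) and $p_{s+1}\le\rho^{2s}$,
$$p_{s+1}|\Delta M(\mathbf n')|\le\rho^d(\delta+\beta),\qquad|\Delta p_{s+1}|\,M^*(\mathbf n')\le\rho^{d-1}\gamma.$$
Therefore
$$\Delta M(\mathbf n)=\rho^{d-1}\,O(\rho\delta+\gamma+Z).\tag{17}$$

*Case 2: $\mathbf n=d\mathbf u_0$.* We have $M(d\mathbf u_0)+tM(d\mathbf u_1)=\sum_k\tilde m_kw_k^d$. By (11) and (13), the right side differs from its starred version by
$$m_b\Delta p_d+\sum_k(m_k-m_b)\Delta(w_k^d)-\sum_k(m_k-\tilde m_k)w_k^d=O(\rho^{d-1}\gamma).$$
Case 1 applies to $d\mathbf u_1$, so (17) holds here too.

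Taking the supremum gives $\delta=O(\rho\delta+\gamma+Z)$. The term $O(\rho\delta)$ can be absorbed on the left. $\blacksquare$

### D. The storage required by a given weight

Let $\mathcal A_a$ be the Banach space of real power series in a variable $x$ and $a$ further variables, symmetric in the latter. Its norm is the sum of $|\text{coefficient}|\cdot\rho^{\text{degree}}$ over all monomials. Define $U_{\mathbf w}:\mathcal A_r\to\mathcal A_t$ by
$$(U_{\mathbf w}\varphi)(x;\mathbf z)=\sum_{j\in[K]}w_j\varphi(x;\mathbf z,w_j)-\sum_{i=1}^tz_i\varphi(x;\mathbf z,z_i)+(t-1)x\,\varphi(x;\mathbf z,x).$$
For each node $k$, put $R_k=r\sum_{G\ni k}\nu_k(G)\,\varphi(w_k;\mathbf w_{G\setminus k})$. The last identity in (4) gives
$$\begin{aligned}R_k&=\sum_{S\ni k}\mu(S)\sum_{j\notin S}w_j\varphi(w_k;\mathbf w_{S\setminus k},w_j)-tw_k\sum_{S\not\ni k}\mu(S)\varphi(w_k;\mathbf w_S)\\&=\sum_{S\ni k}\mu(S)\,(U_{\mathbf w}\varphi)(w_k;\mathbf w_{S\setminus k})-tw_k\sum_S\mu(S)\varphi(w_k;\mathbf w_S).\end{aligned}\tag{18}$$

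**Lemma 5.** *There is $\varphi\in\mathcal A_r$ with $U_{\mathbf w^*}\varphi=1$ and*
$$\varphi(x;\mathbf y)=1+\sum_iy_i-(t-1)x+\psi(x;\mathbf y),\qquad\|\psi\|=O(\rho^2).$$

*Proof.* Write $U_{\mathbf w^*}=U_0-B$, where $(U_0\varphi)(x;\mathbf z)=\varphi(x;\mathbf z,0)$. Since $p_1^*=1$ and $p^*_{s+1}\le\rho^{2s}$, we have $\|B\|\le2t\rho$.

Let $J:\mathcal A_t\to\mathcal A_r$ keep powers of $x$ and send each monomial symmetric polynomial to the one with the same nonzero exponents in $r$ variables. Then $U_0J$ is the identity and $\|J\|\le r$. The series
$$\varphi=J\sum_{n\ge0}(BJ)^n1$$
converges and solves the equation. Since $B1=\sum_iz_i-(t-1)x$, its first two terms are as stated. $\blacksquare$

Fix this $\varphi$. On $[0,\omega]^{r+1}$ we have $\varphi=1+O(\rho)$ and $x\,\partial_x\varphi=O(\rho)$. Hence the function
$$\pi(x)=tx\sum_S\mu^*(S)\varphi(x;\mathbf w_S^*)$$
satisfies $\pi(0)=0$ and $\frac12\le\pi'\le2t$ on $[0,\omega]$. Nodes $k>b$ send nothing in the starred scheme, so the starred version of (18) gives $m_k=\pi(w_k^*)$ for them. Thus
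$$\tilde m_k\le m_k\le\pi(\lambda_k)\qquad\text{for all }k.\tag{19}$$

We now evaluate (18) for $\mathbf w$ and $\mu$. The operator $U_{\mathbf w}-U_{\mathbf w^*}$ replaces the $s$-th power of the last variable by $\Delta p_{s+1}$. By (13), on $[0,\omega]^r$,
$$U_{\mathbf w}\varphi=1+\Delta p_2+O(\|\psi\|\gamma/\rho)=1-\gamma+O(\omega E+\rho\gamma).$$
For $x\in[0,\omega]$, (11) and Lemma 4 give
$$\sum_S\mu(S)\varphi(x;\mathbf w_S)-\sum_S\mu^*(S)\varphi(x;\mathbf w^*_S)=O(g+\beta+\|\psi\|\delta/\rho)=O(\omega E+\rho\gamma+\rho Z).$$
Substituting both into (18),
$$R_k=\tilde m_k(1-\gamma)-\pi(w_k)+(\tilde m_k+w_k)\,O(\omega E+\rho\gamma+\rho Z).\tag{20}$$

For a lower bound, expand $\varphi(w_k;\mathbf w_{G\setminus k})$ in $w_k$ and the order statistics of $\mathbf w_{G\setminus k}$, and apply (12) to each monomial. Since $\|\varphi\|\le2$ and $r\varphi\ge1$, every $\mathbf a\in[0,1]^K$ satisfies
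$$\sum_ka_kR_k\ge\sum_ka_k\eta_k(\mathcal G)-O(\sigma).\tag{21}$$

### E. The excess vanishes

*1) The bound $Z=O(\gamma)$.* By (19) and (20),
$$R_k\le2t(\lambda_k-w_k)^++(\tilde m_k+w_k)\,O(\gamma+Z).$$
Take $a_k=(w_k-v)^+\le\omega$ in (21) and use (14). The sender terms of (15) then satisfy
$$\sum_k(w_k-v)^+\eta_k(\mathcal G)=O(\gamma+\omega Z).$$

For the receiver terms, write $(v-w_k)^+=\int_0^v\mathbf 1\{w_k\le\theta\}\,d\theta$. Lemma 3 with two classes lets us replace $\eta$ by $\nu$ at a cost $O(\sigma)$. By (4) and (14), the resulting sum is
$$\sum_kd_k(\mathcal G)(v-w_k)^+\le\sum_kw_k(v-w_k)^+\le\gamma.$$
Thus $Z=O(\gamma+\omega Z)$, and so $Z=O(\gamma)$.

*2) Conclusion.* Let $A=\{k:w_k>\lambda_k\}$ and $\Lambda=\sum_{k\in A}\pi(\lambda_k)$. By (19) and $\pi'\ge\frac12$,
$$\tilde m(A)\le\Lambda,\qquad w(A)\le2\Lambda+E,\qquad\sum_{k\in A}\pi(w_k)\ge\Lambda+\frac E2.$$
With $\mathbf a$ the indicator of $A$, (21) and (11) give $\sum_{k\in A}R_k\ge-O(\omega E)$. Summing (20) over $A$ now yields
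$$\Lambda+\frac E2\le\Lambda(1-\gamma)+O(\rho\gamma\Lambda)+O(\rho E).$$
For $C$ large, the two error terms are at most $\gamma\Lambda$ and $E/4$. Hence $E\le E/2$, so $E=0$. By (10) and (11), Theorem 2 follows. $\blacksquare$
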